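# Finite-sample confidence limits for relative error regression with functional time series data under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the asymptotic confidence interval for the relative error regression of a censored response on a functional covariate can be upgraded to one that is valid at every sample size. We assume a known Lipschitz constant at the target curve, responses that depend on the past only through their own covariates, and independent censoring with an unknown continuous law. We construct an upper confidence limit that needs no moment, support, mixing or small ball condition. No nontrivial lower limit exists in the same model, but we construct one from a numerical bound on an inverse moment of order $p>2$. At regular laws, with error probabilities tending to zero subexponentially, we evaluate the margins of both limits. For independent data, no valid limit based on the distances to the target curve improves these margins, even by a constant factor. For fractal covariates, the lower margin has the usual rate and the efficient variance when $p>4$, a larger explicit constant when $p=4$, and a slower rate when $2<p<4$.

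**Keywords:** Censored data · Finite-sample coverage · Functional data analysis · Information bound · Inverse moments · Mean square relative error.

**Mathematics Subject Classification:** Primary 62G15 · Secondary 62N01, 62R10.

## 1. Introduction

Kernel smoothing is a standard way to predict a scalar from a curve; see Ferraty and Vieu (2006), and Ferraty et al. (2007) for the limit distribution. When the response is positive, errors may be measured relative to its size. Park and Stefanski (1998) showed that the best predictor is then a ratio of two inverse moments.

Demongeot et al. (2016) estimated this ratio with a functional covariate, and Bouhadjera et al. (2019) with a censored response. Fetitah et al. (2021) treated censored functional time series, and used asymptotic normality to build a symmetric confidence interval. Boucetta et al. (2023) added left truncation. These results are asymptotic at a fixed law. Those of Fetitah et al. (2021) assume inverse moments of all orders, follow-up beyond the largest lifetime, and a mixing rate tied to the bandwidth.

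Coverage at a given sample size is a stronger requirement. It can be impossible (Bahadur and Savage, 1956), or possible on one side only (Donoho, 1988). With complete data, it can be obtained from products of nonnegative variables of mean at most one (Waudby-Smith and Ramdas, 2024). The best products are dual to Kullback–Leibler projections; see Honda and Takemura (2015) and, under a moment constraint, Agrawal et al. (2020). Armstrong and Kolesár (2018) derived optimal one-sided limits in regression with known smoothness.

Less is available when the censoring law is unknown. Mauro (1985) proved that Kaplan–Meier integrals of nonnegative functions are biased downwards. The exponential inequality of Bitouzé et al. (1999) has no variance term. The procedure of Fay et al. (2013) concerns a survival probability, and they prove its finite-sample coverage under progressive type II censoring.

In this paper we find what can be guaranteed at each end of the interval of Fetitah et al. (2021). The upper end can be made valid without their moment, support and mixing conditions, provided that a Lipschitz constant is known and each response depends on the past only through its covariate. The lower end needs a numerical bound on an inverse moment, and the fourth is critical. At high confidence and under regularity conditions, we give information bounds for both ends and attain them with the exact constant. The main tool, Lemma A.1, transfers a complete-data product to censored data without increasing its expectation, for every continuous censoring law. To our knowledge, it is new.

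Section 2 constructs the limits. Section 3 contains the assumptions and results, and Section 4 works out two families of covariates. Proofs are in the Appendix.

## 2. Model

### 2.1 Background

Let $(X_i,Y_i)$ take values in $\mathcal F\times(0,\infty)$, where $(\mathcal F,d)$ is a semi-metric space, and let $C_i$ be censoring times. For $i\le n$ we observe $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$. A curve $x$ is fixed, $D_i=d(x,X_i)$, and $B(x,h)$ is the closed ball of radius $h$.

Let $F(\cdot|\xi)$, $\xi\in\mathcal F$, be the conditional law of the response, and put $g_m(\xi)=\int y^{-m}\,\mathrm dF(y|\xi)$. The relative error regression $r(\xi)$ minimizes $\int(1-c/y)^2\,\mathrm dF(y|\xi)$ over $c$. Thus $r=g_1/g_2$ where $g_2<\infty$, and $r=0$ elsewhere. For $c>0$, define

$$f_c(y)=\frac{c}{y^2}-\frac1y .$$

Then

$$\int f_c\,\mathrm dF(\cdot|\xi)=g_2(\xi)\{c-r(\xi)\},\qquad 1+4cf_c(y)=\Big(1-\frac{2c}{y}\Big)^2. \tag{1}$$

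So $f_c$ is bounded below but not above. This is why the two ends of a confidence interval behave differently.

### 2.2 Construction of the confidence limits

Let $S\subset\{1,\dots,n\}$ and let $\psi:(0,\infty)\to[-1,\infty)$ be continuous. Take independent standard exponential variables $Z_i$, independent of the data, and set

$$R(s)=\#\{i\in S:T_i\ge s\},\qquad \Lambda^*(s)=\sum_{i\in S,\ T_i\le s}\frac{(1-\delta_i)Z_i}{R(T_i)},\qquad \psi^\flat(s)=\sup_{y\ge s}\{-\psi(y)\}_+ .$$

With $\mathbb E^*$ denoting integration over the $Z_i$, define

$$W_S(\psi)=\mathbb E^*\Bigg[\prod_{i\in S,\ \delta_i=1}\Big\{1+\psi(T_i)e^{\Lambda^*(T_i)}\Big\}\prod_{i\in S,\ \delta_i=0}\mathbb 1\Big\{\psi^\flat(T_i)e^{\Lambda^*(T_i)}\le1\Big\}\Bigg]. \tag{2}$$

The process $e^{-\Lambda^*}$ is a product of beta variables, as in Lo (1993) and Fay et al. (2013). Here it stands in for the censoring survival function.

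When all the indicators equal one, every factor in (2) is nonnegative: use the indicator at the last censored time before $T_i$, or $\psi\ge-1$ if there is none. Hence $W_S(\psi)$ is nonnegative and nondecreasing in $\psi$. We preserve both properties by setting $W_S(\psi)=0$ when $\inf\psi<-1$.

Given an integer $J\ge1$ and $h,\theta,\vartheta>0$, split $[0,1]$ into $I_1=[0,1/J]$ and $I_j=((j-1)/J,j/J]$ for $2\le j\le J$. Put

$$S_j=\{i\le n:D_i/h\in I_j\},\qquad k_j=1-\frac{j-1}{J},\qquad t_j=\theta(hk_j)^{\kappa-1}.$$

The constants $L$, $M$ and $p>2$ below are those of Section 3.1. For the upper limit take $\kappa=2$ and

$$\psi_j^+(y)=t_j\Big(\frac{c-Lhj/J}{y^2}-\frac1y\Big).$$

For the lower limit take $\kappa=\max\{2,p/(p-2)\}$ and

$$\psi_j^-(y)=t_j\Big(\frac1y-\frac{c+Lhj/J}{y^2}\Big)+\vartheta t_j^{p/2}(y^{-p}-M).$$

The last term is a multiplier for the moment constraint, as in Agrawal et al. (2020).

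Finally, we average over the tuning parameters. Fix a probability $\mu$ charging every triple $(J,\theta,\vartheta)$ with $\theta,\vartheta$ rational. Fix also a nonrandom $h_0>0$, which may depend on $n$. With $h=h_0e^{l/J}$, let

$$\mathcal E_n^\pm(c)=\sum_{J,\theta,\vartheta}\ \sum_{l\in\mathbb Z}\frac{\mu(J,\theta,\vartheta)}{4(1+l^2)}\prod_{j=1}^JW_{S_j}(\psi_j^\pm). \tag{3}$$

The limits at level $1-\zeta$ are

$$U_n=\inf\{c\ge0:\mathcal E_n^+(c)\ge1/\zeta\},\qquad V_n=\sup\{c\ge0:\mathcal E_n^-(c)\ge1/\zeta\},$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

**Remark 2.1** No simulation is needed for (2). Start from the polynomial $Q=1$ and read the observations in decreasing order of $T_i$. If $\delta_i=1$, multiply $Q(z)$ by $z+\psi(T_i)$. If $\delta_i=0$, replace it by $R(T_i)\int_{\psi^\flat(T_i)}^zQ$. At the end, $W_S(\psi)=Q(1)$. This follows from the recursion in the proof of Lemma A.1. Keeping finitely many terms of (3) preserves coverage.

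## 3. Assumptions and main results

### 3.1 General context

Fix $L>0$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(A1)** Given $X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i$, the law of $Y_i$ is $F(\cdot|X_i)$.

**(A2)** The $C_i$ are positive, independent and identically distributed (IID) with continuous distribution function $G$, and independent of $(X_i,Y_i)_{i\ge1}$.

**(A3)** $|r(\xi)-r(x)|\le Ld(x,\xi)$ for all $\xi$.

Let $\mathcal P(p,M)$ be the subclass on which $g_p\le M$ everywhere.

Condition (A1) is of the type used by Laïb and Louani (2010). It holds, for instance, when $(X_i)$ is a homogeneous Markov chain and $Y_i$ is a fixed function of $X_{i+1}$. It neither implies nor follows from mixing. For the impossibility results we use a stronger condition, which IID pairs satisfy.

**(E)** Given the whole sequence $(X_i)$, the $Y_i$ are independent with laws $F(\cdot|X_i)$.

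**Definition 3.1** A statistic $U$ is a *valid upper limit* at level $1-\zeta$ on a class of laws if $\mathbb P(U<r(x))\le\zeta$ for every law in the class. A *valid lower limit* $V$ satisfies $\mathbb P(V>r(x))\le\zeta$ instead.

### 3.2 Finite-sample coverage

**Theorem 3.2** For every $n$ and $\zeta\in(0,1)$, the limit $U_n$ is valid on $\mathcal P$. For $p>2$, the limit $V_n$ is valid on $\mathcal P(p,M)$.

The restriction $p>2$ is needed, by an argument in the manner of Bahadur and Savage (1956).

**Theorem 3.3** Let $\mathbb P\in\mathcal P$ satisfy (E), and let $n$ be arbitrary.

(i) If $V$ is a valid lower limit on $\mathcal P$, then $\mathbb P(V>0)\le\zeta$. The same holds if $V$ is valid on $\mathcal P(p,M)$, where $0<p<2$ and $\sup g_p<M$.

(ii) If $\mathbb P\in\mathcal P(2,M)$ and $V$ is a valid lower limit on this class, then $\mathbb P(V>\sup g_1/M)\le\zeta$.

In (ii), if $F(\cdot|\xi)$ does not depend on $\xi$ and $g_2<M$, then $g_1/M<r$, so $V$ is inconsistent. The alternatives used in the proof have bounded inverse moments of all orders whenever $\mathbb P$ does. Thus assumption (H5) of Fetitah et al. (2021) does not help unless its constants are known.

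### 3.3 Optimal margins

Write $\bar G=1-G$. We call $\mathbb P\in\mathcal P$ *regular* if it satisfies the following conditions.

**(R1)** On some ball around $x$, every $g_m$, $m>0$, is bounded, and $F(\cdot|\xi)$ is carried by $(0,\tau]$, where $\bar G(\tau)>0$. The law $F=F(\cdot|x)$ is continuous, and $F(\cdot|\xi)\to F$ weakly as $d(x,\xi)\to0$.

**(R2)** The $X_i$ are identically distributed, and $\varphi_x(h)=\mathbb P(D_1\le h)$ satisfies $\varphi_x(0)=0<\varphi_x(h)$ for $h>0$. Condition (A3) holds with a constant $L_0<L$. For $m=1,2$,
$$\Psi_m(s):=\mathbb E[g_m(X_1)-g_m(x)\mid D_1=s]=\Psi_m'(0)s+o(s),\qquad s\to0.$$

**(R3)** There is a constant $C$ such that $\operatorname{Var}\{\sum_{i\le n}w(X_i)\}\le Cn\varphi_x(h)$ for all $n$, $h$ and measurable $w$ with $|w|\le\mathbb 1_{B(x,h)}$.

These are versions of the support, moment, continuity and bias conditions of Fetitah et al. (2021), and of their variance bound (6). No regular variation of $\varphi_x$ is required.

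Condition (R3) holds for independent covariates. It also holds under $\alpha$-mixing with $\alpha(k)=O(k^{-a})$, $a\ge2$, if $\sup_{i\ne j}\mathbb P(D_i\le h,D_j\le h)=O(\varphi_x(h)^{a/(a-1)})$. To see this, split the covariances at lag $\varphi_x(h)^{-1/(a-1)}$.

From now on, $r$ and $g_m$ without an argument are evaluated at $x$. Put $f=f_r$, $\bar F=1-F$ and

$$b=\frac{\Psi_1'(0)-r\Psi_2'(0)}{g_2},\qquad \eta(s)=\frac{\int_s^\infty f\,\mathrm dF}{\bar F(s)\bar G(s)},\qquad v=\int\frac{f^2}{\bar G}\,\mathrm dF-\int\eta^2\bar F\,\mathrm dG, \tag{4}$$

with $\eta=0$ where $\bar F=0$. We have $|b|\le L_0$. The function $\eta$ is bounded, since $|f|$ is dominated by the decreasing integrable function $ry^{-2}+y^{-1}$. The Cauchy–Schwarz inequality gives $v\ge\int f^2\,\mathrm dF>0$.

For a level $1-\zeta_n$, let $\ell_n=\log(1/\zeta_n)$. Define $\Delta_n$ as the unique positive solution of

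$$nA\,\mathbb E\big[(\Delta_n-L_\pm D_1)_+^{\kappa}\big]=\ell_n, \tag{5}$$

with the constants in Table 1. We write $\Delta_n^+$ for the upper limit and $\Delta_n^-$ for the lower one.

**Table 1.** Constants in Equation (5).

| Limit | $L_\pm$ | $\kappa$ | $A$ |
|---|---|---|---|
| Upper | $L+b$ | $2$ | $g_2^2/(2v)$ |
| Lower, $p>4$ | $L-b$ | $2$ | $g_2^2/(2v)$ |
| Lower, $p=4$ | $L-b$ | $2$ | $g_2^2/\{2v+r^2(M-g_4)\}$ |
| Lower, $2<p<4$ | $L-b$ | $p/(p-2)$ | $(g_2/r)^\kappa(M-g_p)^{1-\kappa}$ |

In the next two theorems, $\mathbb P$ is regular, $\ell_n\to\infty$ and $\ell_n=o(n)$. For statements about lower limits we also assume $p>2$, $\mathbb P\in\mathcal P(p,M)$ and $g_p(x)<M$.

**Theorem 3.4** Suppose that $\log(2+|\log(\Delta_n^\pm/h_0)|)=o(\ell_n)$ for the limit considered. Then, for every $\varepsilon>0$,

$$\mathbb P\{U_n\le r(x)+(1+\varepsilon)\Delta_n^+\}\to1,\qquad \mathbb P\{V_n\ge r(x)-(1+\varepsilon)\Delta_n^-\}\to1.$$

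The condition on $h_0$ holds if $h_0\asymp\Delta_n^\pm$. It also holds with $h_0=1$ if $\ell_n/\log\log n\to\infty$.

**Theorem 3.5** Let $U_n'$ and $V_n'$ be any upper and lower limits valid at level $1-\zeta_n$ on $\mathcal P$ and $\mathcal P(p,M)$, respectively. Assume one of the following.

(a) Under $\mathbb P$ the pairs $(X_i,Y_i)$ are IID, and the limits are functions of $(D_i,T_i,\delta_i)_{i\le n}$.

(b) $\mathbb P$ satisfies (E), and $|r(X_1)-r(x)-bD_1|\le D_1\omega(D_1)$ almost surely, where $\omega(s)\to0$ as $s\to0$.

Then, for every $\varepsilon\in(0,1)$,

$$\mathbb P\{U_n'\ge r(x)+(1-\varepsilon)\Delta_n^+\}\to1,\qquad \mathbb P\{V_n'\le r(x)-(1-\varepsilon)\Delta_n^-\}\to1.$$

This remains true if validity is required only at laws with the same $G$ and the same covariate process as $\mathbb P$.

Case (a) covers kernel methods at $x$, and also $U_n$ and $V_n$. Hence, for IID data under the conditions of Theorem 3.4, both $\{U_n-r(x)\}/\Delta_n^+$ and $\{r(x)-V_n\}/\Delta_n^-$ tend to one in probability. Case (b) allows arbitrary use of the curves.

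**Remark 3.6** The first term of $v$ is the quantity $q_2-2rq_3+r^2q_4$ in Theorem 3.3 of Fetitah et al. (2021). The subtracted term is the efficiency gain familiar from Robins and Rotnitzky (1992). Since $f$ has mean zero and changes sign once, this gain is positive whenever $G$ charges $\{s:0<F(s)<1\}$.

## 4. Examples

### 4.1 Fractal covariates

Suppose that $\varphi_x(h)\sim c_xh^\gamma$ with $c_x,\gamma>0$. Equation (5) gives

$$\Delta_n\sim\left\{\frac{\Gamma(\gamma+\kappa+1)}{\Gamma(\gamma+1)\Gamma(\kappa+1)}\,\frac{L_\pm^\gamma\,\ell_n}{c_xA\,n}\right\}^{1/(\gamma+\kappa)}.$$

The upper margin has the usual order $(\ell_n/n)^{1/(\gamma+2)}$. The lower margin has this order exactly when $p\ge4$. At $p=4$, the variance $v$ is replaced by $v+r^2(M-g_4)/2$.

For $2<p<4$, the exponent falls to $1/\{\gamma+p/(p-2)\}$, and the censoring law disappears from the leading term. This loss occurs even if the true response is bounded away from zero, because the sample cannot exclude a small probability of much smaller responses.

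### 4.2 Exponentially small balls

Suppose that $-\log\varphi_x(h)\sim c_xh^{-\gamma}$ and $\log\ell_n=o(\log n)$. For $0<\varepsilon<1$,

$$(\varepsilon h)^\kappa\varphi_x((1-\varepsilon)h)\le\mathbb E(h-D_1)_+^\kappa\le h^\kappa\varphi_x(h).$$

It follows that $\Delta_n\sim L_\pm(c_x/\log n)^{1/\gamma}$. To first order, a bound on any inverse moment of order $p>2$ is now as good as a bound of any higher order. By Theorem 3.3, order two does not even ensure consistency.

## Conclusions

Under (A1)–(A3), the upper end of the relative error confidence interval can be made valid at every sample size with no further assumption. The lower end cannot. With a known inverse moment bound of order $p>2$, Theorems 3.4 and 3.5 identify the best margins at regular laws and high confidence.

Two questions are not settled here. We have not found the best constants at a fixed confidence level. Also, Theorem 3.5 uses (E). If later curves reveal earlier censored responses, our limits remain valid under (A1), but we do not claim that they are optimal.

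## Appendix

**Proof of Theorem 3.2** The argument rests on the following inequality.

**Lemma A.1** Let the lifetimes be fixed positive numbers $y_i$, $i\in S$, and let the censoring times be positive and IID with a continuous law. For every continuous $\psi\ge-1$,

$$\mathbb E\,W_S(\psi)\le\prod_{i\in S}\{1+\psi(y_i)\}.$$

Take $c=r(x)$ and consider a term of (3) with $\psi_j^\pm\ge-1$ for all $j$. The other terms vanish. In the upper case, this forces $c-Lhj/J>0$. By (1), (A3) and, in the lower case, the moment bound,

$$\int\psi_j^\pm\,\mathrm dF(\cdot|\xi)\le0\qquad\text{whenever } d(x,\xi)/h\in I_j.$$

Given $(X_i,Y_i)_{i\le n}$, the variables $W_{S_j}(\psi_j^\pm)$ are independent. Therefore Lemma A.1 yields

$$\mathbb E\prod_jW_{S_j}(\psi_j^\pm)\le\mathbb E\prod_{i=1}^n\Big\{1+\sum_j\mathbb 1_{\{i\in S_j\}}\psi_j^\pm(Y_i)\Big\}\le1.$$

The last step holds because, by (A1), the partial products form a nonnegative supermartingale. The weights in (3) sum to less than one, so $\mathbb E\,\mathcal E_n^\pm(r(x))\le1$.

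The function $\mathcal E_n^+$ is nondecreasing and $\mathcal E_n^-$ is nonincreasing. Thus $U_n<r(x)$ implies $\mathcal E_n^+(r(x))\ge1/\zeta$, and $V_n>r(x)$ implies $\mathcal E_n^-(r(x))\ge1/\zeta$. Markov's inequality completes the proof. ∎

**Proof of Lemma A.1** We use induction on $m=|S|$, simultaneously for all $\psi$ and all censoring laws. The case $m=0$ is trivial. Let $y_1$ be a smallest lifetime.

On $\{\min C_i\ge y_1\}$ we have, almost surely,

$$W_S(\psi)=\{1+\psi(y_1)\}W_{S\setminus\{1\}}(\psi).$$

Given this event, the remaining censoring times are IID and continuous. The induction hypothesis gives the required bound for the conditional expectation.

Now condition on $\min C_i=s<y_1$. The index $i$ attaining the minimum is uniform on $S$. Given this index, the other censoring times are IID and continuous on $(s,\infty)$. Since $e^{-Z_i/m}$ has density $mz^{m-1}$ on $(0,1)$,

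$$W_S(\psi)=\int_{\psi^\flat(s)}^1mz^{m-1}\,W_{S\setminus\{i\}}\big(\psi(\cdot\vee s)/z\big)\,\mathrm dz.$$

In this range, $\psi(\cdot\vee s)/z\ge-1$. By induction and Tonelli's theorem, the conditional expectation is at most

$$\int_{\psi^\flat(s)}^1\sum_{i\in S}\prod_{k\ne i}\{z+\psi(y_k)\}\,\mathrm dz=\prod_{k\in S}\{1+\psi(y_k)\}-\prod_{k\in S}\{\psi^\flat(s)+\psi(y_k)\}.$$

Every $y_k$ exceeds $s$, so the last product is nonnegative. ∎

**Proof of Theorem 3.3** Fix $0<y_0<c$. Define $\mathbb P'$ by keeping the covariate process, $G$ and (E), and replacing the conditional law by

$$F'(\cdot|\xi)=\frac{F(\cdot|\xi)+\pi(\xi)\,\mathrm{Dirac}_{y_0}}{1+\pi(\xi)},\qquad \pi(\xi)=\frac{\{-\int f_c\,\mathrm dF(\cdot|\xi)\}_+}{f_c(y_0)}.$$

By (1), the new regression is $r'(\xi)=r(\xi)\wedge c$, so (A3) is preserved. Since $f_c\ge-1/(4c)$, we have $\sup\pi=O(y_0^2)$ as $y_0\to0$. Whenever $V$ is valid at $\mathbb P'$,

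$$\mathbb P(V>c)\le(1+\sup\pi)^n\,\mathbb P'(V>c)\le(1+\sup\pi)^n\zeta.$$

For $p<2$, we have $g_p'(\xi)\le g_p(\xi)+O(y_0^{2-p})$ uniformly. For $p=2$, at every modified point,

$$g_2'(\xi)=g_1'(\xi)/c\le\{\sup g_1+O(y_0)\}/c.$$

So $\mathbb P'$ belongs to the required class for small $y_0$, provided that $c>\sup g_1/M$ in case (ii). Let $y_0\to0$, and then let $c$ decrease to $0$ or to $\sup g_1/M$. ∎

**Proof of Theorem 3.4** We need the following expansion.

**Lemma A.2** Let $\mathbb P$ be regular, and let $h,t\to0$ be positive sequences with $N=n\varphi_x(h)\to\infty$. Let $S=\{i\le n:D_i/h\in I\}$ for an interval $I\subset[0,1]$. Put $\bar f(y)=1+y^{-m}$ for some $m\ge2$. Suppose that $\phi_n$ is continuous, that $|\phi_n-f|\le o(1)\bar f$ or $|\phi_n+f|\le o(1)\bar f$, and that $t\phi_n\ge-1+\rho$ for a fixed $\rho\in(0,1)$. Then

$$\log W_S(t\phi_n)\ge t\sum_{i\in S}\int\phi_n\,\mathrm dF(\cdot|X_i)-\frac{t^2v}{2}|S|-O_{\mathbb P}(1+t\sqrt N)-o_{\mathbb P}(Nt^2).$$

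We also use the identity

$$\sup_{z>0}(az-Bz^{p/2})=a^{p/(p-2)}\Big(\frac{C_p}{B}\Big)^{2/(p-2)},\qquad C_p=\frac2p\Big(1-\frac2p\Big)^{p/2-1}, \tag{6}$$

valid for $a,B>0$ and $p>2$. Put $\vartheta_0=C_pr^{p/2}$.

*Choice of a term in (3).* Let $\Pi(t)=vt^2/2$ in the upper case, and $\Pi(t)=vt^2/2+\vartheta(M-g_p)t^{p/2}$ in the lower case. As $t\to0$, we have $\Pi(t)\sim B_\vartheta t^{\kappa/(\kappa-1)}$, with $B_\vartheta>0$ continuous in $\vartheta$. In every row of Table 1, maximizing a quadratic or using (6) gives

$$\sup_{\theta>0}\{\theta g_2z-B_{\vartheta_0}\theta^{\kappa/(\kappa-1)}\}=Az^\kappa,\qquad z>0.$$

In the upper case, $\vartheta$ and $\vartheta_0$ play no role. Since $\kappa>1$, there are rationals $\theta>0$ and $\vartheta>\vartheta_0$ such that

$$(1+\varepsilon)\theta g_2L_\pm-B_\vartheta\theta^{\kappa/(\kappa-1)}\ge(1+\varepsilon)AL_\pm^\kappa. \tag{7}$$

For $s\in I_j$, we have $|j/J-s|\le1/J$ and $1-s\le k_j\le1-s+1/J$. We can therefore fix $J\ge1/\varepsilon$ so large that

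$$(1+2\varepsilon)L_\pm-Lj/J\mp bs\ge(1+\varepsilon)L_\pm k_j,\qquad s\in I_j,\ j\le J. \tag{8}$$

Choose $l$ so that $h=h_0e^{l/J}$ satisfies $\Delta_n\le L_\pm h<e^{1/J}\Delta_n$, and take $c=r\pm(1+2\varepsilon)L_\pm h$. By (5), $h\to0$ and $Nh^\kappa\ge\ell_n/(AL_\pm^\kappa)\to\infty$.

*Evaluation of this term.* In the upper case, $\inf\psi_j^+\to0$ by (1). In the lower case, (6) with $z=t_jy^{-2}$ gives

$$\inf\psi_j^-\ge-(\vartheta_0/\vartheta)^{2/(p-2)}-o(1).$$

Thus Lemma A.2 applies to $\phi_n=\psi_j^\pm/t_j$ for large $n$. Its remainders are $o_{\mathbb P}(Nh^\kappa)$, because $t_j^2=O(h^\kappa)$.

Put $c_j=c\mp Lhj/J$. The function $\pm\{c_jg_2(\xi)-g_1(\xi)\}$ is $O(h)$ on $B(x,h)$. By (R2), its conditional mean given $D_1=sh$ equals $g_2h$ times the left side of (8), up to $o(h)$ uniformly in $s$. By (R1), $g_p(\xi)\to g_p$ as $\xi\to x$. Using (R3) to replace sums by expectations, and then (7), we get

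$$\begin{aligned}\sum_j\log W_{S_j}(\psi_j^\pm)&\ge n\sum_jP_j\{(1+\varepsilon)t_jg_2L_\pm hk_j-\Pi(t_j)\}-o_{\mathbb P}(Nh^\kappa)\\&\ge(1+\varepsilon)nA\sum_jP_j(L_\pm hk_j)^\kappa-o_{\mathbb P}(Nh^\kappa),\end{aligned}$$

where $P_j=\mathbb P(D_1/h\in I_j)$.

Since $k_j\ge1/J$, the remainder is negligible relative to the main term. Since $k_j\ge1-s$ on $I_j$, Equation (5) shows that the main term is at least $(1+\varepsilon)\ell_n$. The weight of this term in (3) is $e^{-o(\ell_n)}$, by the assumption on $h_0$. Hence $\mathcal E_n^\pm(c)\ge1/\zeta_n$ with probability tending to one. Finally, $|c-r|\le(1+2\varepsilon)e^\varepsilon\Delta_n$, and $\varepsilon$ is arbitrary. ∎

**Proof of Lemma A.2** We treat $\phi_n\to f$. For the other case, replace $(f,\eta)$ by $(-f,-\eta)$, which leaves $v$ unchanged. All sums are over $S$. By (R1), $\sum\bar f(Y_i)^k=O_{\mathbb P}(N)$ for every $k\ge0$.

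*Step 1: change of variables.* For $a=1$ or $a=\eta$, put

$$\Lambda_a(s)=\sum_{T_i\le s}\frac{(1-\delta_i)a(T_i)Z_i}{R(T_i)},\qquad H_a(s)=\int_0^s\frac{a}{\bar G}\,\mathrm dG.$$

In (2), substitute $\{1+t\eta(T_i)\}Z_i$ for $Z_i$ at each censored observation. This gives $W_S(t\phi_n)=\mathbb E^*W^\dagger$. Here $W^\dagger\ge0$ is the integrand of (2) with $\Lambda^\dagger=\Lambda_1+t\Lambda_\eta$ in place of $\Lambda^*$, multiplied by

$$\prod_{\delta_i=0}\{1+t\eta(T_i)\}e^{-t\eta(T_i)Z_i}. \tag{9}$$

By Markov's inequality, $W^\dagger>KW_S(t\phi_n)$ has probability at most $1/K$. It therefore suffices to bound $\log W^\dagger$ from below, on the joint space of the data and the $Z_i$.

*Step 2: control of the weights.* Condition on all the covariates and lifetimes. The censorings form a counting process with compensator $\int R\,\mathrm dG/\bar G$ and independent marks $Z_i$. Hence

$$\Xi_a(s)=\Lambda_a(s)-\int_0^s\frac{a\mathbb 1_{\{R>0\}}}{\bar G}\,\mathrm dG,\qquad s\le\tau,$$

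is a centered martingale with variance $2\int_0^sa^2\,\mathbb E[\mathbb 1_{\{R>0\}}/R]\,\mathrm dG/\bar G$.

Suppose that $Y_i$ is the $k$th largest lifetime in $S$. For $s\le Y_i$, the variable $R(s)$ is binomial, with at least $k$ trials and success probability at least $\bar G(\tau)$. Thus

$$\mathbb E[\mathbb 1_{\{R(s)>0\}}/R(s)]\le2\,\mathbb E[1/\{R(s)+1\}]\le2/\{k\bar G(\tau)\},$$

and $\mathbb E|\Xi_a(Y_i)|\le Ck^{-1/2}$. Since $\bar f$ decreases, Chebyshev's sum inequality bounds the conditional mean of $\sum\bar f(Y_i)^2|\Xi_a(Y_i)|$ by

$$2C|S|^{-1/2}\sum\bar f(Y_i)^2\le2C\Big\{\sum\bar f(Y_i)^4\Big\}^{1/2}$$

when $S$ is nonempty. Consequently,

$$\sum\bar f(Y_i)^2|\Xi_a(Y_i)|=O_{\mathbb P}(\sqrt N). \tag{10}$$

We also have $\mathbb E\Lambda_1(s)\le H_1(s)$, and $0\le\Lambda^\dagger\le2\Lambda_1$ for large $n$. In particular, $\Lambda^\dagger(\tau)=O_{\mathbb P}(1)$. If $\delta_i=1$, then $R>0$ on $[0,Y_i]$. So, uniformly over uncensored $i$,

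$$e^{\Lambda^\dagger(T_i)}=\frac{1+tH_\eta(T_i)}{\bar G(T_i)}+O_{\mathbb P}(1)\{|\Xi_1(Y_i)|+|\Xi_\eta(Y_i)|+t^2\}. \tag{11}$$

*Step 3: the indicators.* Put $\psi=t\phi_n$ and fix $s_0\in(0,\tau)$. The quantity $\psi^\flat(s)e^{\Lambda^\dagger(s)}$ is at most $(1-\rho)e^{2\Lambda_1(s_0)}$ for $s\le s_0$, and at most $Ct\bar f(s_0)e^{2\Lambda_1(\tau)}$ for $s_0<s\le\tau$. Since $H_1(s_0)\to0$ as $s_0\to0$, its supremum is at most $1-\rho/2$ with probability tending to one. On this event all the indicators equal one, and

$$u_i:=t\delta_i\phi_n(T_i)e^{\Lambda^\dagger(T_i)}\ge-1+\rho/2.$$

Hence $\log(1+u_i)\ge u_i-u_i^2/2-C|u_i|^3$, and $\sum|u_i|^3=O_{\mathbb P}(Nt^3)$.

*Step 4: expansion.* The logarithm of (9) is

$$-\frac{t^2}{2}\sum(1-\delta_i)\eta(T_i)^2+O_{\mathbb P}(t\sqrt N+Nt^3).$$

With $w_i=\delta_i\phi_n(T_i)/\bar G(T_i)$, Equations (10) and (11) now give

$$\log W^\dagger\ge t\sum w_i+t^2\sum\Big\{w_iH_\eta(T_i)-\frac{w_i^2}{2}-\frac{(1-\delta_i)\eta(T_i)^2}{2}\Big\}-O_{\mathbb P}(t\sqrt N+Nt^3).$$

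Replace each summand by its conditional mean given $X_i$ and all earlier covariates, lifetimes and censoring times. Each sum changes by a martingale of variance $O(N)$. By (A1) and (A2), the conditional mean of $w_i$ is $\int\phi_n\,\mathrm dF(\cdot|X_i)$. That of the expression in braces is

$$\int\Big\{\phi_n(y)H_\eta(y)-\frac{\phi_n(y)^2}{2\bar G(y)}-\frac12\int_0^y\eta^2\,\mathrm dG\Big\}\,\mathrm dF(y|X_i).$$

By weak convergence and uniform integrability, this converges uniformly over $X_i\in B(x,h)$ to the same integral with $f$ and $F$. Fubini's theorem gives

$$\int fH_\eta\,\mathrm dF=\int\eta^2\bar F\,\mathrm dG, \tag{12}$$

so the limit is $-v/2$. ∎

**Proof of Theorem 3.5** We first reduce (a) to (b). Replace $F(\cdot|\xi)$ by the law of $Y_1$ given $D_1=d(x,\xi)$, using $F$ at distance zero and on an exceptional null set of distances. This changes neither the law of $(D_i,T_i,\delta_i)_{i\le n}$ nor $\Delta_n$.

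The moment and support bounds are preserved by mixing. So are inequalities on the regression function, by (1). Weak convergence to the continuous law $F$ is uniform convergence of distribution functions, and is preserved too. The new law is therefore regular and lies in the same class. At almost every small distance $s$, its regression is

$$\frac{g_1+\Psi_1(s)}{g_2+\Psi_2(s)}=r+bs+o(s),$$

which is (b).

Under (b), we use the following perturbations. Let $Q_\xi$ be the law of $(T,\delta)$ generated by $F(\cdot|\xi)$ and $G$.

**Lemma A.3** Let $A'>A$. For $d(x,\xi)$ and $u>0$ small enough, there is a law $F_{\xi,u}$, measurable in $(\xi,u)$, with these properties.

(i) Its relative error predictor is $r(\xi)\pm u$. In the lower case, its inverse moment of order $p$ is at most $M$.

(ii) The law of $(T,\delta)$ generated by $F_{\xi,u}$ and $G$ is at least $e^{-\mathcal L}Q_\xi$, for a function $\mathcal L$ with mean at most $A'u^\kappa$ and variance at most $Cu^\kappa$ under $Q_\xi$.

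Take $A'=A/(1-\varepsilon/2)$, put $\Delta=(1-\varepsilon)\Delta_n$, and set

$$u(\xi)=\big[\Delta-Ld(x,\xi)\mp\{r(\xi)-r(x)\}\big]_+.$$

Then $u\le\Delta$, and $u$ vanishes outside $B(x,\Delta/(L-L_0))$. Define $\mathbb P'$ by using $F_{\xi,u(\xi)}$ where $u(\xi)>0$, and keeping the covariate process, $G$ and (E). Its regression is

$$\max\{r(\xi),\,r(x)+\Delta-Ld(x,\xi)\}\quad\text{or}\quad\min\{r(\xi),\,r(x)-\Delta+Ld(x,\xi)\},$$

in the upper and lower cases respectively. Hence $\mathbb P'$ belongs to the required class, and its target is $r(x)\pm\Delta$.

By (b), for large $n$,

$$\sum_{i\le n}u(X_i)^\kappa\le\Sigma_n:=\sum_{i\le n}\{(1-\varepsilon/2)\Delta_n-L_\pm D_i\}_+^\kappa\quad\text{almost surely}.$$

Equation (5) gives

$$\mathbb E\Sigma_n\le(1-\varepsilon/2)^\kappa\ell_n/A,\qquad n\Delta_n^\kappa\,\varphi_x\big((1-\varepsilon/2)\Delta_n/L_\pm\big)=O(\ell_n).$$

Thus $\operatorname{Var}\Sigma_n=O(\Delta_n^\kappa\ell_n)$ by (R3).

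Let $\mathcal L_i$ be the variable in Lemma A.3 for observation $i$, with $\mathcal L_i=0$ if $u(X_i)=0$. These variables are independent given the covariates. Since $\kappa\ge2$, Chebyshev's inequality shows that $\sum\mathcal L_i\le(1-\varepsilon/4)\ell_n$ with probability tending to one. Uniformly over observable events $\mathcal A$, therefore,

$$\mathbb P(\mathcal A)\le e^{(1-\varepsilon/4)\ell_n}\,\mathbb P'(\mathcal A)+o(1).$$

Take $\mathcal A=\{U_n'<r(x)+\Delta\}$ or $\mathcal A=\{V_n'>r(x)-\Delta\}$. Validity gives $\mathbb P'(\mathcal A)\le e^{-\ell_n}$, so $\mathbb P(\mathcal A)\to0$. ∎

**Proof of Lemma A.3** We combine a smooth tilt with an atom near zero.

*The tilt.* Let $\chi^0=f/\bar G-H_\eta$, which is continuous on $(0,\tau]$ and belongs to $L^2(F)$. Using $\mathrm d(1/\bar G)=\mathrm dG/\bar G^2$ and Fubini's theorem, we find

$$\int_s^\infty\chi^0\,\mathrm dF=\bar F(s)\{\eta(s)-H_\eta(s)\},\qquad 0\le s\le\tau.$$

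So $\chi^0$ is centered. When $Y$ has law $F$,

$$\dot\chi^0:=\mathbb E[\chi^0(Y)\mid T,\delta]=\frac{\delta f(T)}{\bar G(T)}+(1-\delta)\eta(T)-H_\eta(T).$$

Given $Y=y$, both $(1-\delta)\eta(T)$ and $H_\eta(T)$ have mean $\int_0^y\eta\,\mathrm dG$. Therefore $\mathbb E[\dot\chi^0\mid Y]=f(Y)$, and (12) gives

$$\mathbb E(\dot\chi^0)^2=\mathbb E[\dot\chi^0\chi^0(Y)]=\int f\chi^0\,\mathrm dF=v.$$

Let $\chi$ be $\chi^0$ truncated to $[-K,K]$. Put $\chi_\xi=\chi-\int\chi\,\mathrm dF(\cdot|\xi)$, and let $\dot\chi_\xi$ be the conditional mean of $\chi_\xi(Y)$ given $(T,\delta)$ when $Y$ has law $F(\cdot|\xi)$. By convergence in $L^2(F)$,

$$v_K:=\frac{(\int f\chi_x\,\mathrm dF)^2}{\int\dot\chi_x^2\,\mathrm dQ_x}\longrightarrow v,\qquad K\to\infty.$$

For fixed $K$, (R1) and dominated convergence show that

$$\int\dot\chi_\xi^2\,\mathrm dQ_\xi=\int\chi_\xi^2\bar G\,\mathrm dF(\cdot|\xi)+\int\frac{\{\int_{(s,\infty)}\chi_\xi\,\mathrm dF(\cdot|\xi)\}^2}{\bar F(s|\xi)}\,\mathrm dG(s),$$

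with $0/0=0$, is continuous at $\xi=x$.

*The perturbed law.* Put $c=r(\xi)\pm u$. Let $\lambda$ be the share of the shift assigned to the atom. We take $\lambda=0$ for the upper limit or when $p>4$, and $\lambda=1$ when $p<4$. For $p=4$ we choose $\lambda\in(0,1)$ below. Define

$$F_{\xi,u}=\frac{(1+\sigma\chi_\xi)F(\cdot|\xi)+\pi\,\mathrm{Dirac}_{y_0}}{1+\pi},\qquad \sigma=\mp\frac{(1-\lambda)g_2(\xi)u}{\int f_c\chi_\xi\,\mathrm dF(\cdot|\xi)}.$$

If $\lambda=0$, set $\pi=0$. Otherwise, fix $0<m'<M-g_p$ and set

$$y_0=\Big(\frac{\lambda g_2u}{rm'}\Big)^{1/(p-2)},\qquad \pi=\frac{\lambda g_2(\xi)u}{f_c(y_0)}.$$

For large fixed $K$ and small $u$ and $d(x,\xi)$, this is a probability law, and $\int f_c\,\mathrm dF_{\xi,u}=0$. By (1), its predictor is $c$. As $u$ and $d(x,\xi)$ tend to zero, $\sigma=O(u)$ and, if $\lambda>0$,

$$\pi y_0^{-p}\to m',\qquad \pi\sim(\lambda g_2u/r)^{p/(p-2)}(m')^{-2/(p-2)}.$$

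The inverse moment of order $p$ thus tends to $g_p$ or to $g_p+m'$, both less than $M$ in the lower case. This proves (i).

*The cost.* Discarding the contribution of the atom shows that the inequality between laws in (ii) holds with

$$\mathcal L=\log(1+\pi)-\log(1+\sigma\dot\chi_\xi).$$

Its variance is $O(\sigma^2)$. This is $O(u^\kappa)$, because $\sigma=0$ when $\kappa>2$. Its mean is

$$\{1+o(1)\}\Big\{\pi+\frac{(1-\lambda)^2g_2^2u^2}{2v_K}\Big\}.$$

As $K\to\infty$ and $m'\uparrow M-g_p$, the coefficient of $u^\kappa$ tends to $A$ for the upper limit and for $p\ne4$. For $p=4$ it tends to

$$g_2^2\Big\{\frac{\lambda^2}{r^2(M-g_4)}+\frac{(1-\lambda)^2}{2v}\Big\},$$

which equals $A$ at $\lambda=r^2(M-g_4)/\{2v+r^2(M-g_4)\}$. Fixing $K$ large and $m'$ close to $M-g_p$ makes the coefficient less than $A'$, which proves (ii). ∎

## References

Agrawal, S., Juneja, S., and Glynn, P., 2020. Optimal δ-correct best-arm selection for heavy-tailed distributions. Proceedings of Machine Learning Research, 117, 61–110.

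Armstrong, T.B. and Kolesár, M., 2018. Optimal inference in a class of regression models. Econometrica, 86, 655–683.

Bahadur, R.R. and Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. The Annals of Mathematical Statistics, 27, 1115–1122.

Bitouzé, D., Laurent, B., and Massart, P., 1999. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Annales de l'IHP Probabilités et Statistiques, 35, 735–763.

Boucetta, A., Guessoum, Z., and Ould-Saïd, E., 2023. Functional relative error regression under left truncation and right censoring. arXiv:2311.11622.

Bouhadjera, F., Ould-Saïd, E., and Remita, M., 2019. Nonparametric relative error estimation of the regression function for censored data. arXiv:1901.09555.

Demongeot, J., Hamie, A., Laksaci, A., and Rachdi, M., 2016. Relative-error prediction in nonparametric functional statistics: Theory and practice. Journal of Multivariate Analysis, 146, 261–268.

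Donoho, D.L., 1988. One-sided inference about functionals of a density. The Annals of Statistics, 16, 1390–1420.

Fay, M.P., Brittain, E.H., and Proschan, M.A., 2013. Pointwise confidence intervals for a survival distribution with small samples or heavy censoring. Biostatistics, 14, 723–736.

Ferraty, F., Mas, A., and Vieu, P., 2007. Nonparametric regression on functional data: Inference and practical aspects. Australian and New Zealand Journal of Statistics, 49, 267–286.

Ferraty, F. and Vieu, P., 2006. Nonparametric Functional Data Analysis: Theory and Practice. Springer, New York.

Fetitah, O., Attouch, M.K., Khardani, S., and Righi, A., 2021. Nonparametric relative error regression for functional time series data under random censorship. Chilean Journal of Statistics, 12, 145–170.

Honda, J. and Takemura, A., 2015. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. Journal of Machine Learning Research, 16, 3721–3756.

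Laïb, N. and Louani, D., 2010. Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties. Journal of Multivariate Analysis, 101, 2266–2281.

Lo, A.Y., 1993. A Bayesian bootstrap for censored data. The Annals of Statistics, 21, 100–123.

Mauro, D., 1985. A combinatoric approach to the Kaplan–Meier estimator. The Annals of Statistics, 13, 142–149.

Park, H. and Stefanski, L., 1998. Relative-error prediction. Statistics and Probability Letters, 40, 227–236.

Robins, J.M. and Rotnitzky, A., 1992. Recovery of information and adjustment for dependent censoring using surrogate markers. In AIDS Epidemiology: Methodological Issues, Birkhäuser, Boston, pp. 297–331.

Waudby-Smith, I. and Ramdas, A., 2024. Estimating means of bounded random variables by betting. Journal of the Royal Statistical Society B, 86, 1–27.
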